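# Exact Minimax Error of Transfer Learning under High-dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a sparse generalized linear model (GLM) from *target* data, with help from *source* data whose coefficients lie within $\ell_1$-distance $h$ of the target coefficient. Existing theory gives the optimal error up to unspecified constant factors. We determine it up to a factor $1+o(1)$, for every $\ell_q$-loss with $1\le q\le 2$. The answer is the value of a deterministic optimization problem. We give closed forms for the $\ell_1$- and $\ell_2$-losses, and the latter has a phase transition where the source and target sample sizes are equal. Whenever transfer can help, one algorithm attains the optimal constant to any prescribed accuracy, without knowing the sparsity or $h$. The number of sources may diverge, and their predictor distributions may all differ. For a bounded number of sources of comparable size, the optimal constant is also attained without knowing which sources are informative.

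## 1 Introduction

A study with few observations is often accompanied by related data sets, such as records of the same disease at other hospitals. *Transfer learning* uses these *sources* to improve the fit on the *target*. Its theory for high-dimensional regression is stated in terms of convergence rates, which cannot always tell how much is gained. For example, if the sources are four times as large as the target, the optimal rates with and without them are the same. The whole benefit then lies in the constant.

Bastani (2021) analyzed a two-step estimator with one source, and Li, Cai and Li (2022) obtained minimax rates for linear regression with several sources. Tian and Feng (2023) treated GLMs. Consider an $s$-sparse target coefficient $\beta\in\mathbb R^p$, with $n_0$ target observations and $N$ observations in total. Their main theorem gives
$$
\|\hat\beta-\beta\|_2\lesssim \sqrt{\frac{s\log p}{N}}+\Big[\Big(\frac{\log p}{n_0}\Big)^{1/4}h^{1/2}\Big]\wedge h,\qquad
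\|\hat\beta-\beta\|_1\lesssim s\sqrt{\frac{\log p}{N}}+h, \tag{1}
$$
under a homogeneity condition on the information matrices. Li et al. (2024) and He et al. (2024, 2026) handled heterogeneous designs by fitting the data sets jointly. Recent work covers multiple responses (Lim and Kolar, 2026), ordinal responses (Fu and Yang, 2026), and the cost of not knowing how close the sources are (Chakraborty and Maity, 2026). These minimax results all leave the constants unspecified.

Exact constants are known for a single sample. They were found for sparse normal means by Donoho et al. (1992), and attained adaptively by Abramovich et al. (2006). Su and Candès (2016), Javanmard and Montanari (2018) and Guo et al. (2024) obtained them for linear regression with isotropic Gaussian design. To our knowledge, no such result has been published for the transfer problem behind (1).

We make three contributions. First, we replace (1) by the exact minimax error. Let $\sigma^2$ bound the diagonal of the inverse information matrices, and put
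$$
\alpha=1-\frac{n_0}{N},\qquad \lambda=\sigma\sqrt{\frac{2\log(p/s)}{N}},\qquad \lambda_0=\sigma\sqrt{\frac{2\log(p/s)}{n_0}}. \tag{2}
$$
For $h\le s\lambda_0$, the minimax $\ell_1$-error is
$$
(1+o(1))\Big\{\alpha h+\sqrt{s^2\lambda^2-\alpha(1-\alpha)h^2}\Big\}.
$$
In particular, the two terms in (1) do not simply add. For $h\ge s\lambda_0$, the sources give no first-order gain. Second, we construct an estimator that attains the constant for all $q\in[1,2]$ at once. It needs neither $s$ nor $h$, and no homogeneity condition. Third, for a bounded number of comparable samples, we find the exact error when each source has its own radius, and we attain it without knowing the radii. Our sample size conditions are stronger than those of Tian and Feng (2023) in some respects, which Remark 1 lists.

Section 2 describes the model and the algorithms. Section 3 states the theory, and Section 4 discusses open problems. All proofs are in the supplementary materials.

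## 2 Methodology

Limits are taken as $p\to\infty$, and the sample sizes, $K$, $s$ and $h$ may depend on $p$. We write $L=\log p$. The relations $a\ll b$, $a\lesssim b$, $a\asymp b$ and $a\sim b$ mean that $a/b$ tends to zero, is bounded, is bounded away from zero and infinity, and tends to one, respectively. In a space of fixed dimension, $|\cdot|$ is the Euclidean norm. We set $\mathbb B(r)=\{u\in\mathbb R^p:\|u\|_0\le r,\ \|u\|_2\le1\}$.

### 2.1 Target data and source data

We observe independent data sets $k=0,\dots,K$. Data set $k$ has $n_k$ i.i.d. pairs $(x,y)$. Given $x$, the response has density
$$
\exp\{y\,x^Tw^{(k)}-\psi(x^Tw^{(k)})\}
$$
with respect to a fixed measure. The target coefficient is $\beta=w^{(0)}$, and
$$
\|\beta\|_0\le s,\qquad \max_{k\ge1}\|w^{(k)}-\beta\|_1\le h. \tag{3}
$$
Let $\mathcal A=\{1,\dots,K\}$, $n_{\mathcal A}=\sum_{k\ge1}n_k$ and $N=n_0+n_{\mathcal A}$. The information matrix of data set $k$ at $w$ is $H_k(w)=\mathbb E_k[\psi''(x^Tw)xx^T]$.

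### 2.2 The benchmark

Put $\tau_j=\sigma\sqrt{2\log(p/j)}$ for $0<j\le p$, and define
$$
\mathcal R_q=\max\Big\{\|b\|_q:\ b,w\in\mathbb R^s,\ \ n_0b_j^2+n_{\mathcal A}w_j^2\le\tau_j^2\ \text{ for all } j,\ \ \|b-w\|_1\le h\Big\}. \tag{4}
$$
We will show that $\mathcal R_q$ is the minimax $\ell_q$-error.

The intuition is that a variable with target effect $b_j$ and source effect $w_j$ cannot be located if $(b_j,w_j)$ lies inside the ellipse in (4). Pooling and then correcting examines two linear combinations of the pair separately. It therefore discards a parallelogram, which is larger than the ellipse. This suggests thresholding the pair jointly.

### 2.3 Debiased summaries and thresholding

Fix an accuracy parameter $\epsilon\in(0,1/10]$. From each data set, remove two pilot folds of size $\lceil\epsilon n_k\rceil$, and call the rest the main fold. **Inside the algorithms, $n_k$ and $n_{\mathcal A}$ denote main-fold sizes.** Let $\mathcal L_k^{[r]}(w)$ be the average of $\psi(x^Tw)-yx^Tw$ over pilot fold $r$ of data set $k$.

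For a collection $\mathcal K$ of data sets, put
$$
n=\sum_{k\in\mathcal K}n_k,\qquad \omega_k=\frac{n_k}{n},\qquad \nu=\sqrt{\frac Ln},\qquad \mu=\sqrt{\frac{L}{\min_{k\in\mathcal K}n_k}},
$$
and define the penalty $P(b,d)=\nu\|b\|_1+12\mu\sum_{k\in\mathcal K}\omega_k\|d_k\|_1$. In a sum over observations $i$, the index $k$ refers to the data set containing $i$. The tuning constants are $C_0$, $C_1$ and $c_1$. A program with no solution returns zero.

**Algorithm 1: Debiased summary.** *Input:* a collection $\mathcal K$ and, optionally, an offset.

1. **Joint fit.** If an offset is given, call it $\hat b$. Otherwise, let $(\hat b,\hat d)$ minimize $\sum_k\omega_k\mathcal L_k^{[1]}(b+d_k)+C_0P(b,d)$.
2. **Refit.** For each $k\in\mathcal K$, let $\tilde w^{(k)}$ minimize $\mathcal L_k^{[2]}(w)+C_0\mu\|w-\hat b\|_1$.
3. **Weights.** On the main folds, put $\tilde\psi_i=\psi''(x_i^T\tilde w^{(k)})$. For vectors $a_i\in\mathbb R^p$, let $\Delta_k=n_k^{-1}\sum_{i\text{ in }k}\tilde\psi_ia_ix_i^T-I_p$. Choose the $a_i$ to minimize $\max_jn^{-1}\sum_i\tilde\psi_ia_{ij}^2$ subject to
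$$
\max_j\frac1n\sum_ia_{ij}^4\le C_1,\qquad \frac1n\sum_i(u^Ta_i)^2\le C_1, \tag{5}
$$
$$
\Big|\sum_k\omega_ku^T\Delta_k(v+d_k)\Big|\le C_1\nu\sqrt{s_1+s_2+|\mathcal K|s_3}. \tag{6}
$$
These constraints range over all integers $s_1\ge1$ and $s_2,s_3\ge0$ with $\nu^2(s_1+s_2+|\mathcal K|s_3)\le1$, and over all $u\in\mathbb B(s_1)$, $v\in\mathbb B(s_2)$, $d_k\in\mathbb B(s_3)$.
4. **Output** $Z_{\mathcal K}=\sum_k\omega_k\tilde w^{(k)}+n^{-1}\sum_ia_i\{y_i-\psi'(x_i^T\tilde w^{(k)})\}$.

We write $Z_k$ for $Z_{\{k\}}$, and we call the weights of step 3 *full*. Their program is convex, but its constraints involve exponentially many supports. There are two polynomial-time alternatives.

- *Oracle weights* are $a_i=H_k(\tilde w^{(k)})^{-1}x_i$. They are available when the predictor distributions are known.
- *Relaxed weights* keep only the constraints with $s_1=1$ and $s_2+s_3\le1$. Then (6) just bounds the entries of $\sum_k\omega_k\Delta_k$ and the sums $\sum_k\omega_k\max_l|(\Delta_k)_{jl}|$.

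Step 1 is a data-shared fit, as in Gross and Tibshirani (2016) and He et al. (2024). Step 2 is the correction step of Bastani (2021) and Tian and Feng (2023). Step 4 is the debiasing of Zhang and Zhang (2014) and van de Geer et al. (2014), averaged over data sets as in Lee et al. (2017). Step 3 adds constraints to the program of Javanmard and Montanari (2014).

We next define a thresholding rule for $Y=(Y_1,\dots,Y_p)$, whose entries lie in a space of fixed dimension. Order their norms as $|Y|_{(1)}\ge\dots\ge|Y|_{(p)}$, and set
$$
t_j=\tau_j+3\epsilon\tau_1,\qquad \hat\jmath=\max\{j:|Y|_{(j)}>t_j\},\qquad \hat t=t_{(\hat\jmath+1)\wedge p},
$$
with $\max\emptyset=0$. Let $\Pi$ be the projection onto the centered ball of radius $\hat t$, and put $\mathcal T(Y)_j=Y_j-\Pi(Y_j)$. This is group soft thresholding (Yuan and Lin, 2006) with a step-up threshold of false discovery rate type (Abramovich et al., 2006; Jiang and Zhang, 2013). Javanmard and Montanari (2018) used thresholding of a debiased estimator to reach an exact constant with one sample.

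### 2.4 The transfer algorithm

**Algorithm 2: Sharp-Trans-GLM.**

1. **Transferring step.** Let $\mathcal K=\mathcal A$ if $n_{\mathcal A}\ge\epsilon n_0$, and $\mathcal K=\{0\}$ otherwise. Compute $Z_{\mathcal K}$ without an offset. Obtain $\hat w$ from $n^{-1/2}\mathcal T(\sqrt nZ_{\mathcal K})$ by keeping its $\bar s\wedge p$ largest entries in absolute value. Here $\bar s=\lfloor c_1\mu^{-2}\rfloor$, or $\bar s=\lfloor c_1\mu^{-1}\rfloor$ for relaxed weights. If $\mathcal K=\{0\}$, output $\hat\beta=\hat w$ and stop.
2. **Target step.** Compute $Z_0$ with offset $\hat w$.
3. **Combining step.** If $n_{\mathcal A}\le\epsilon^{-4}n_0$, put $Y_j=(\sqrt{n_0}Z_{0,j},\sqrt{n_{\mathcal A}}Z_{\mathcal A,j})$, and let $\sqrt{n_0}\hat\beta_j$ be the first component of $\mathcal T(Y)_j$. Otherwise, output
$$
\hat\beta=\hat w+n_0^{-1/2}\mathcal T\big(\sqrt{n_0}(Z_0-\hat w)\big).
$$

### 2.5 Sources of unknown quality

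When some sources may be far from the target, we keep the summaries separate.

**Algorithm 3: Joint-Trans-GLM.** Compute $Z_0,\dots,Z_K$ without offsets, and put $Y_j=(\sqrt{n_k}Z_{k,j})_{k=0}^K$. Let $\sqrt{n_0}\hat\beta_j$ be the first component of $\mathcal T(Y)_j$.

## 3 Theory

Section 3.1 analyzes Algorithm 2 and gives the matching lower bound. Section 3.2 analyzes Algorithm 3.

### 3.1 Theory on Sharp-Trans-GLM

The quantities $M,U,\kappa_l,\kappa_u,M_w,\sigma$ and $c_0$ below are fixed positive constants.

**Assumption 1.** There is a known closed interval $I\supseteq[-2U,2U]$ on which $0<\psi''\le M$ and $|\psi'''|\le M$. In each data set, almost surely, $x^Tw^{(k)}+z\in I$ for all $|z|\le U$.

**Assumption 2.** For every $k$ and every unit vector $u$, we have $\mathbb E_k\exp\{(u^Tx)^2/\kappa_u^2\}\le2$ and $\mathbb E_k(u^Tx)^2\ge\kappa_l$. Moreover, $\|w^{(k)}\|_2\le M_w$.

**Assumption 3.** For every $k$, the diagonal entries of $H_k(w^{(k)})^{-1}$ are at most $\sigma^2$.

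Linear and logistic regression satisfy Assumption 1 with $I=\mathbb R$. Poisson regression satisfies it when the linear predictors are bounded above. If $I\ne\mathbb R$, we redefine $\psi$ outside $I$ by continuing $\psi''$ as a constant. This does not change the law of the data, and it makes $\psi''$ positive, bounded and Lipschitz on $\mathbb R$. Assumption 3 fixes the noise level. None of these assumptions relates the predictor distributions to each other.

Let $\Xi(s,h)$ be the set of coefficients and predictor distributions satisfying (3) and Assumptions 1–3.

**Assumption 4.**

(i) $1\le s\le p^{1-c_0}$, $1\le K\le p$, and $\min_{k\ge0}n_k\gg\log^2p$.

(ii) $\min_{k\ge1}n_k\gg s\log p$, and $(h\wedge s\lambda_0)\lambda_0\to0$.

(iii) At least one of the following holds:

- (a) $n_0\gg s\log p$;
- (b) $N\gg s^2\log p$;
- (c) the target predictor distribution is known, and the target step uses oracle weights.

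**Theorem 1** ($\ell_q$-estimation error bound with the exact constant). *Suppose Assumption 4 holds. Take $C_0,C_1$ large enough and then $c_1$ small enough, depending only on $\epsilon$, $\psi$ and the constants in the assumptions. There is a constant $C_*$, depending only on $c_0$, such that for $h\le s\lambda_0$ Algorithm 2 satisfies*
$$
\inf_{\Xi(s,h)}\mathbb P\Big(\|\hat\beta-\beta\|_q\le(1+C_*\epsilon)\mathcal R_q\ \text{ for all }q\in[1,2]\Big)\to1. \tag{7}
$$
*For $h>s\lambda_0$, (7) holds for Algorithm 2 run without the sources.*

**Remark 1.** By Lemma 1 in the supplement, $\mathcal R_2$ and $\mathcal R_1$ have the orders in (1) when $h\le s\lambda_0$. Thus (7) sharpens Theorem 1 of Tian and Feng (2023), and it does so without their homogeneity assumption. The condition $h\lambda_0\to0$ is theirs as well. Cases (b) and (c) allow $n_0\ll s\log p$.

The two sets of conditions are not nested. They require $n_0\gtrsim\log p$ and $n_{\mathcal A}\gtrsim s\log p$, with no restriction on individual sources. We require Assumption 4, and we bound $\psi'''$ and $\|w^{(k)}\|_2$ explicitly.

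The next theorem shows that the constant cannot be improved.

**Theorem 2** (Minimax lower bound). *Suppose $s\le p^{1-c_0}$, $\mathcal R_2\to0$ and*
$$
\kappa_l\le\{\sigma^2\psi''(0)\}^{-1}\le\kappa_u^2/4. \tag{8}
$$
*If $I\neq\mathbb R$, suppose also that $\mathcal R_1\to0$. Then, for every $q\in[1,2]$ and $\epsilon>0$,*
$$
\inf_{\hat\beta}\sup_{\Xi(s,h)}\mathbb P\big(\|\hat\beta-\beta\|_q\ge(1-\epsilon)\mathcal R_q\big)\to1.
$$
*This remains true if $s$, $h$ and the predictor distributions are known.*

Assumption 4 implies $\mathcal R_2\to0$. Condition (8) ensures that the class contains an isotropic design with noise level close to $\sigma$. Since $\epsilon$ is arbitrary, Theorems 1 and 2 identify $\mathcal R_q$ as the exact minimax error in probability. We now evaluate it.

**Proposition 1** (Explicit forms). *Let $s\le p^{1-c_0}$. If $h\ge s\lambda_0$, then $\mathcal R_q\sim s^{1/q}\lambda_0$. If $h\le s\lambda_0$, then*
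$$
\mathcal R_1\sim\alpha h+\sqrt{s^2\lambda^2-\alpha(1-\alpha)h^2}.
$$
*If, in addition, $t=h/\lambda_0\to\infty$, then*
$$
\mathcal R_2^2\sim
\begin{cases}
\dfrac{2\sigma^2s\log(p/s)}{N}+\sigma h\sqrt{\dfrac{2\alpha\log(p/t)}{n_0}}, & h\le\dfrac{2\alpha-1}{\sqrt\alpha}\,s\lambda_0,\\[3mm]
\dfrac1s\Big\{\alpha h+\sqrt{s^2\lambda^2-\alpha(1-\alpha)h^2}\Big\}^2, & \text{otherwise.}
\end{cases}
$$

**Remark 2.** The first regime exists only when $n_{\mathcal A}>n_0$. In that regime, the least favorable contrast is concentrated on part of the support of $\beta$. In the second regime, it is spread evenly. As an example, let $n_{\mathcal A}=4n_0$, $h=s\lambda_0/4$ and $s\to\infty$. The optimal $\ell_1$- and $\ell_2$-errors are then about 64% and 65% of their target-only values.

**Theorem 3** (Polynomial-time versions). *Suppose Assumption 4(i)–(ii) holds and $h\le s\lambda_0$. Then (7) holds in each of the following cases:*

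*(i) the predictor distributions are known, and oracle weights are used throughout;*

*(ii) $\min_{k\ge1}n_k\gg s^2\log p$, $h\to0$, and relaxed weights are used throughout.*

### 3.2 Theory on Joint-Trans-GLM

Let $\mathbf h=(h_1,\dots,h_K)\in[0,\infty]^K$, and fix $C'\ge1$. Let $\Xi'(s,\mathbf h)$ consist of the models that satisfy Assumptions 1–3 and the following conditions:

- $\|\beta\|_0\le s$, and $\|w^{(k)}-\beta\|_1\le h_k$ for all $k\ge1$;
- each $w^{(k)}$ is within $\ell_1$-distance $C's\lambda_0$ of a $C's$-sparse vector.

Tian and Feng (2023) use a weak sparsity condition of the same kind for source detection. Define
$$
\mathcal R_q(\mathbf h)=\max\Big\{\|b\|_q:\ b,w_1,\dots,w_K\in\mathbb R^s,\ \ n_0b_j^2+\sum_{k\ge1}n_kw_{kj}^2\le\tau_j^2,\ \ \|b-w_k\|_1\le h_k\Big\}, \tag{9}
$$
where the constraints hold for all $j$ and $k$. If every $h_k$ equals $h$, replacing the $w_k$ by their weighted average shows that $\mathcal R_q(\mathbf h)=\mathcal R_q$.

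**Theorem 4** (Exact adaptation to source quality). *Let $K$ be fixed, $s\le p^{1-c_0}$, and $n_0\asymp\dots\asymp n_K\gg(s\log p)\vee\log^2p$. For large enough $C_0,C_1$ and every sequence $\mathbf h$, Algorithm 3 satisfies*
$$
\inf_{\Xi'(s,\mathbf h)}\mathbb P\Big(\|\hat\beta-\beta\|_q\le(1+C_*\epsilon)\mathcal R_q(\mathbf h)\ \text{ for all }q\in[1,2]\Big)\to1.
$$
*Full or oracle weights may be used, and so may relaxed weights if $n_0\gg s^2\log p$. Conversely, Theorem 2 holds with $\Xi'(s,\mathbf h)$ and $\mathcal R_q(\mathbf h)$ in place of $\Xi(s,h)$ and $\mathcal R_q$.*

**Remark 3.** Algorithm 3 does not use $\mathbf h$, and no separation between informative and uninformative sources is required. In this setting, knowing the radii would not improve even the leading constant.

## 4 Discussions

We have determined the exact minimax $\ell_q$-error of transfer learning in sparse GLMs and attained it adaptively under heterogeneous designs.

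Several questions remain open. Our upper bound does not cover many very small sources, or the regime in which all three cases of Assumption 4(iii) fail. Outside the cases of Theorem 3, we do not know whether the constant in Theorem 1 can be attained in polynomial time. The constant is exact over a class of designs, and a particular correlated design may allow a smaller one. Finally, it would be useful to extend Theorem 4 to a growing number of sources with unbalanced sizes.

## References

Abramovich, F., Benjamini, Y., Donoho, D. L., and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, 34.

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science*, 67.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. B*, 54.

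Fu, R. and Yang, Y. (2026). High-dimensional transfer learning with unaligned ordinal responses. arXiv:2611.20411.

Gross, S. M. and Tibshirani, R. (2016). Data shared Lasso: A novel tool to discover uplift. *Comput. Statist. Data Anal.*, 101.

Guo, Y., Ghosh, S., Weng, H., and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

He, Z., Sun, Y., Liu, J., and Li, R. (2024). TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*, PMLR 238.

He, Z., Sun, Y., Liu, J., and Li, R. (2026). High-dimensional parameter transfer with fused-regularizer. *J. Mach. Learn. Res.*, 27(99).

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: Optimal sample size for Gaussian designs. *Ann. Statist.*, 46.

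Jiang, W. and Zhang, C.-H. (2013). Adaptive threshold estimation by FDR. arXiv:1312.7840.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, J. D., Liu, Q., Sun, Y., and Taylor, J. E. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.*, 18.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *J. R. Stat. Soc. B*, 84.

Li, S., Zhang, L., Cai, T. T., and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *J. Amer. Statist. Assoc.*, 119.

Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.

Marshall, A. W., Olkin, I., and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*. Springer.

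Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 44.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.*, 118. arXiv:2105.14328.

van de Geer, S. (2008). High-dimensional generalized linear models and the Lasso. *Ann. Statist.*, 36.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 42.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B*, 68.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 76.

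# Supplementary Materials

## S.1 Proofs

We write "w.h.p." for "with probability tending to one, uniformly over the parameter space". All $o(\cdot)$ terms are uniform over that space and over $q\in[1,2]$. The constants $C,c$ may depend on $\epsilon$, $C_0$, $C_1$, the model constants and the level $\gamma$ defined below. They do not depend on $c_1$. Let $S$ be the support of $\beta$, and put $\Gamma=1+5\epsilon/\sqrt{c_0}$. Since $\tau_1\le\tau_s/\sqrt{c_0}$,
$$
\tau_j+5\epsilon\tau_1\le\Gamma\tau_{j\wedge s}\qquad(1\le j\le p). \tag{S1}
$$

**Sample sizes.** For large $p$, each main fold contains at least a fraction $1-3\epsilon$ of its data set. By rescaling feasible points, the use of main-fold sizes increases (4) and (9) by a factor of at most $(1-3\epsilon)^{-1/2}$. It also preserves the assumptions and the inequality $h\le s\lambda_0$. We therefore use main-fold sizes throughout the proofs of the upper bounds.

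**The likelihood.** For observation $i$ in data set $k$, put
$$
\eta_i=x_i^Tw^{(k)},\qquad \zeta_i=y_i-\psi'(\eta_i),\qquad B_i(z)=\psi(\eta_i+z)-\psi(\eta_i)-z\psi'(\eta_i).
$$
Assumption 1 gives
$$
0\le B_i(z)\le\frac{z^2}2\min\{M,\ \psi''(\eta_i)+M|z|\},\qquad
\log\mathbb E(e^{z\zeta_i}\mid x_i)=B_i(z)\ \text{ for }|z|\le U. \tag{S2}
$$

**Noise and remainders.** We call $\xi=(\xi_1,\dots,\xi_p)$, with entries in a space of fixed dimension, a *noise array* if
$$
\log\mathbb Ee^{u^T\xi_j}\le(1+o(1))\sigma^2|u|^2/2\quad\text{uniformly in }j\text{ and }|u|\le2\tau_1/\sigma^2.
$$
The entries need not be independent. Given a remainder $r$ attached to a sample size $n$ and a fixed level $\gamma>0$, let $r^\sharp_j=r_j1\{\sqrt n|r_j|>\gamma\tau_1\}$. Then
$$
\|r^\sharp\|_q^q\le C(L/n)^{(q-2)/2}\|r^\sharp\|_2^2. \tag{S3}
$$

**Standard tools.**

- *Bernstein's inequality and nets* (Vershynin, 2018). An average of $n$ independent centered variables with bounded sub-exponential norms exceeds $t$ in absolute value with probability at most $2e^{-cn(t^2\wedge t)}$. The unit ball and sphere of $\mathbb R^r$ have $\delta$-nets with at most $(1+2/\delta)^r$ points.
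- *Symmetrization and contraction* (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let the $x_i$ be independent, and let $\vartheta_i$ be independent random signs. Let $\phi_i$ be 2-Lipschitz with $\phi_i(0)=0$, possibly depending on $x_i$. For weights $m_i>0$, any bounded set of arrays $(\theta_i)$ and $r\ge1$,
$$
\Big\|\sup\Big|\sum_im_i\{\phi_i(x_i^T\theta_i)-\mathbb E\phi_i(x_i^T\theta_i)\}\Big|\Big\|_{L^r}\le8\Big\|\sup\Big|\sum_im_i\vartheta_ix_i^T\theta_i\Big|\Big\|_{L^r}.
$$
- *Weak majorization* (Marshall et al., 2011). Let $z,b$ be nonnegative vectors. If, for every $m$, the sum of the $m$ largest entries of $z$ is at most that of $b$, then $\|z\|_q\le\|b\|_q$ for $q\ge1$.

### S.1.1 Some lemmas

Throughout, $s\le p^{1-c_0}$. In Lemmas 3–5 and 7, Assumptions 1–3 and 4(i) hold, and $n,\omega_k,\nu,\mu$ refer to a collection $\mathcal K$. We write $\bar w=\sum_{k\in\mathcal K}\omega_kw^{(k)}$. Note that $|\mathcal K|\nu^2\le\mu^2\to0$.

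**Lemma 1.** *Let $\bar h=h\wedge s\lambda_0$. Then $\sum_{j\le s}\tau_j^q\sim s\tau_s^q$, and*
$$
\mathcal R_q\ge s^{1/q}\lambda\vee s^{1/q-1}\bar h,\qquad \mathcal R_q^q\asymp s\lambda^q+\bar h(\bar h\wedge\lambda_0)^{q-1}.
$$

**Lemma 2.** *Let $X_1,\dots,X_m$ be independent with $\mathbb Ee^{X_i^2/\kappa^2}\le2$, and let $m\ge L^2$. Then $m^{-1}\sum_iX_i^4\le C\kappa^4$ with probability at least $1-p^{-4}$.*

**Lemma 3** (Curvature). *We have $H_k(w)\succeq cI_p$ whenever $\|w\|_2\le M_w+1$. Next, fix $v\in\mathbb R^p$, $R>0$ and a pilot fold $r$, and put $Q(b,d)=\sum_k\omega_k(\|b+d_k\|_2^2\wedge1)$. With probability at least $1-Cp^{-2}$, every $(b,d)$ with $P(b,d)\le R$ satisfies*
$$
\sum_k\omega_k\big\{\mathcal L_k^{[r]}(w^{(k)}+v+b+d_k)-\mathcal L_k^{[r]}(w^{(k)}+v)\big\}\ge cQ(b,d)-C_2(R+\|v\|_2^2).
$$
*Here $c$ and $C_2$ do not depend on the tuning constants.*

**Lemma 4** (Pilot estimators). *Let $C_0\ge4C_2$.*

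*(i) Suppose every $w^{(k)}$, $k\in\mathcal K$, is within $\ell_1$-distance $h$ of the same $s$-sparse vector, and $\rho=s\nu^2+\mu h\to0$. W.h.p., the joint fit satisfies $\hat b-w^{(k)}=v+f_k$, where*
$$
\nu\|v\|_1+\|v\|_2^2+\mu\max_k\|f_k\|_1\le C\rho.
$$

*(ii) Suppose $\hat b$ is fixed and $\hat b-w^{(k)}=v+f_k$, where $\|v\|_2^2+\mu\max_k\|f_k\|_1\le\rho$ and $0<\rho\to0$. W.h.p., $\tilde w^{(k)}-w^{(k)}=v+e_k$, where $\max_k(\mu\|e_k\|_1+\|e_k\|_2^2)\le C\rho$.*

**Lemma 5** (Debiased summary). *Suppose the pilot estimators are fixed and $\tilde w^{(k)}-w^{(k)}=v+e_k$, where*
$$
\nu\|v\|_1+\|v\|_2^2+\max_k(\mu\|e_k\|_1+\|e_k\|_2^2)\le\rho,\qquad 0<\rho\to0.
$$
*Then $Z_{\mathcal K}=\bar w+n^{-1/2}\xi+r$ for a noise array $\xi$. For full or oracle weights, $\|r^\sharp\|_2\le C\rho$ w.h.p., at every fixed level $\gamma$. For relaxed weights, $\|r\|_\infty\le C\rho$ w.h.p. For oracle weights, the term $\nu\|v\|_1$ may be dropped from the hypothesis.*

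**Lemma 6** (Thresholding). *Let $Y=\theta+\xi+r$, where $\theta$ is deterministic, $\xi$ is a noise array and $r$ is arbitrary. Fix $\gamma\in(0,\epsilon]$. Put $T=\{j:|\theta_j|>\epsilon\tau_1\}$ and $e=\mathcal T(Y)-\theta$. Let $\pi(j)$ be the rank of $|Y_j|$ in decreasing order, with ties broken arbitrarily. W.h.p., there is a set $\mathcal B$ with the following properties.*

*(i) For $j\notin\mathcal B$,*
$$
|e_j|\vee|\mathcal T(Y)_j|\le|\theta_j|,\qquad |e_j|\vee|\Pi(\theta_j)|\le\Gamma\tau_{\pi(j)\wedge s},\qquad |e_j+\Pi(\theta_j)|\le2\gamma\tau_11\{j\in T\}.
$$

*(ii) For every set $J$ and every $q\in[1,2]$,*
$$
\sum_{j\in J\cap\mathcal B}|e_j|^q\le o(|T|\tau_1^q)+C\max_{|J'|\le|J|}\sum_{j\in J'}|r_j|^q1\{|r_j|>\gamma\tau_1\}.
$$

**Lemma 7** (Transferring step). *Suppose $\max_{k\in\mathcal K}\|w^{(k)}-\beta\|_1\le h$ and $s\mu^2+\mu h\to0$. Put $\delta=\beta-\bar w$ and $E=s\tau_s/\sqrt n+h$. For small enough $c_1$, w.h.p.*
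$$
|\hat w_j-\beta_j|\le u_j+|\delta_j|+g_j\qquad\text{for all }j.
$$
*Here $u\ge0$ is supported on $S$, and its $i$-th largest entry is at most $\Gamma\tau_i/\sqrt n$. The vector $g\ge0$ satisfies $\|g\|_q\le\epsilon s^{1/q-1}E$ for all $q\in[1,2]$. For relaxed weights, this holds provided also $s\mu\to0$.*

**Lemma 8** (Joint thresholding). *Let $K$ be fixed and $n_0\asymp\dots\asymp n_K$. Suppose $\|w^{(k)}-\beta\|_1\le h_k$ and $\sum_j(|w_j^{(k)}|\wedge\lambda_0)\lesssim s\lambda_0$ for all $k\ge1$. Let $Z_k=w^{(k)}+n_k^{-1/2}\xi_k+r_k$ for $0\le k\le K$, where the vectors $(\xi_{0j},\dots,\xi_{Kj})$ form a noise array. Suppose $\|r_k^\sharp\|_2^2=o(s\lambda_0^2)$ w.h.p., at every fixed level. Then the estimator formed from $Z_0,\dots,Z_K$ as in Algorithm 3 satisfies, w.h.p.,*
$$
\|\hat\beta-\beta\|_q\le(\Gamma+2\epsilon)\mathcal R_q(\mathbf h)\qquad\text{for all }q\in[1,2].
$$

### S.1.2 Proof of lemmas

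#### Proof of Lemma 1

The first claim follows from $\sum_{j\le s}\log(s/j)\le s$, $\tau_s\to\infty$ and Jensen's inequality.

The point $b=w=(\lambda,\dots,\lambda)$ is feasible in (4). If $\bar h>0$, put $m=\lceil\bar h/\lambda_0\rceil\le s$. Another feasible point has $w=0$, with $m$ entries of $b$ equal to $\bar h/m$ and the others zero. Since $\bar h/m\ge(\bar h\wedge\lambda_0)/2$, these two points give the lower bounds.

Replacing $(b_j,w_j)$ by $(|b_j|,|w_j|\wedge|b_j|)$ preserves feasibility. So we may always assume $0\le w_j\le b_j$, and likewise in (9). With $d_j=b_j-w_j$, we then have
$$
w_j\le\tau_j/\sqrt N,\qquad d_j\le\tau_j/\sqrt{n_0},\qquad \sum_jd_j\le h. \tag{S4}
$$
These inequalities and $\tau_1\lesssim\tau_s$ give the upper bound. ∎

#### Proof of Lemma 2

Put $z=\log m+4L$. The $i$-th largest of $X_1^2,\dots,X_m^2$ exceeds $\kappa^2t$ with probability at most $\binom mi(2e^{-t})^i$. This is at most $e^{-z}$ for $t=\log(2em/i)+z/i$. So, with probability at least $1-p^{-4}$,
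$$
\sum_iX_i^4\le2\kappa^4\sum_{i\le m}\{\log^2(2em/i)+z^2/i^2\}\le C\kappa^4m.\qquad∎
$$

#### Proof of Lemma 3

By Assumption 2 and the Paley–Zygmund inequality, $\mathbb P\{(x^Tu)^2\ge\kappa_l\|u\|_2^2/2\}\ge2c'$ for a constant $c'>0$. Choose $T_0$ so that $\mathbb P(|x^Tw|>T_0)\le c'$ whenever $\|w\|_2\le M_w+1$. For such $w$,
$$
\mathbb E\big[1\{|x^Tw|\le T_0\}\{(x^Tu)^2\wedge1\}\big]\ge c(\|u\|_2^2\wedge1). \tag{S5}
$$
Since $\psi''$ is bounded below on compact sets, the first claim follows.

Put $\phi_i(z)=1\{|\eta_i|\le T_0\}(z^2\wedge1)$. Then $B_i\ge c\phi_i$ and $\phi_i(z+z')\ge\phi_i(z)/2-z'^2$. Let $\mathbb P_k$ be the average over the pilot fold of data set $k$, and let $\bar{\mathbb P}=\sum_k\omega_k\mathbb P_k$. With $z_i=x_i^T(b+d_k)$, the difference of losses equals
$$
\bar{\mathbb P}\{B_i(x_i^Tv+z_i)-B_i(x_i^Tv)-\zeta_iz_i\}\ge c\,\bar{\mathbb P}\phi_i(z_i)-C\,\bar{\mathbb P}(x_i^Tv)^2-|\bar{\mathbb P}\zeta_iz_i|. \tag{S6}
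$$
By Lemma 2, $\bar{\mathbb P}(x_i^Tv)^2\le C\|v\|_2^2$ and $\max_{j,k}\mathbb P_kx_{ij}^4\le C$, with probability at least $1-Cp^{-2}$.

For multipliers $m=(m_i)$, define
$$
V(m)=\nu^{-1}\|\bar{\mathbb P}m_ix_i\|_\infty\vee\mu^{-1}\max_k\|\mathbb P_km_ix_i\|_\infty.
$$
Then $|\bar{\mathbb P}m_iz_i|\le V(m)P(b,d)$. Moreover, $V(m)$ is the largest absolute value of at most $2p^2$ linear forms in $m$.

Condition on predictors satisfying the fourth-moment bound. The coefficients of each form have sum of squares $O(1/L)$. Their maximum is $o(1/L)$, because $n_k\gg L^2$. By (S2), the log moment generating function of each form in $\zeta$ is $O(L)$ at $\pm L$. Chernoff's bound gives $V(\zeta)\le C$ with probability at least $1-Cp^{-2}$.

For random signs $\vartheta$, each form has unconditional sub-Gaussian norm $O(L^{-1/2})$. Hence the $L^r$-norm of $V(\vartheta)$ is bounded for $r=2L$. Symmetrization, contraction and Markov's inequality now give
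$$
\sup_{P(b,d)\le R}\big|\bar{\mathbb P}\phi_i(z_i)-\mathbb E\bar{\mathbb P}\phi_i(z_i)\big|\le CR
$$
with probability at least $1-p^{-2}$. By (S5), the expectation is at least $cQ(b,d)$. Substituting in (S6) completes the proof. ∎

#### Proof of Lemma 4

We localize by convexity, as in van de Geer (2008).

(i) Call the sparse vector $\beta$, and let $\theta^*=(\beta,(w^{(k)}-\beta)_k)$. Put $R=C_3\rho$, and work on the event of Lemma 3 with $v=0$. Take any point whose objective value is at most that of $\theta^*$. Let $(b,d)$ be its difference from $\theta^*$, scaled down to have $P(b,d)=R$ if its $P$-norm exceeds $R$. By convexity,
$$
cQ\le C_2R+C_0\{P(\theta^*)-P(\theta^*+(b,d))\},
$$
where we abbreviate $Q=Q(b,d)$ and $P=P(b,d)$. The expression in braces is at most $R$, so $Q\le CR=o(1)$. It is also at most $2\nu\|b_S\|_1+24\mu h-P$.

By Markov's inequality for the weights $\omega_k$, some index $k_*$ satisfies both $\|b+d_{k_*}\|_2^2\le3Q$ and $\mu\|d_{k_*}\|_1\le P/4$. Since $\nu\le\mu$, we get $\nu\|b_S\|_1\le\nu\sqrt{3sQ}+P/4$. Therefore
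$$
cQ+C_0P/2\le C_2R+2C_0\nu\sqrt{3sQ}+24C_0\mu h.
$$
This implies $P\le R/2+C\rho$, with $C$ independent of $C_3$. For large $C_3$ we have $P<R$, so no scaling took place. In particular, a minimizer exists and obeys these bounds. Now take $v=b+d_{k_*}$ and $f_k=\beta-w^{(k)}-d_{k_*}$.

(ii) Apply Lemma 3 to each collection $\{k\}$, with shift $v$, $d=0$ and $R=4\rho$. These events hold together w.h.p., since $|\mathcal K|\le p$. Take any point $w^{(k)}+v+e$ whose objective value is at most that of $w^{(k)}+v$. Scale $e$ down, if necessary, so that $\mu\|e\|_1\le R$. The penalty is $C_0\mu\|e-f_k\|_1$, so
$$
c(\|e\|_2^2\wedge1)+C_0\mu\|e\|_1\le C_2(R+\rho)+2C_0\rho<C_0R.
$$
Again no scaling took place, and the claim follows. ∎

#### Proof of Lemma 5

*Feasibility.* By Lemma 3, the oracle weights are sub-Gaussian vectors with bounded norm. They satisfy $\mathbb E\Delta_k=0$. Lemma 2 gives the first constraint in (5).

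For fixed $u,v,(d_k)$ in (6), the sum there is an average of $n$ independent centered variables with bounded sub-exponential norms. Put $m=s_1+s_2+|\mathcal K|s_3$. The sum is bilinear in $u$ and $(v,(d_k))$. Its supremum is thus at most twice its maximum over $1/4$-nets of the unit balls on all supports, a set of at most $(9p)^m$ points. Since $m\nu^2\le1$, Bernstein's inequality bounds the failure probability by $2(9p)^me^{-cC_1mL}$. For large $C_1$, the sum over $(s_1,s_2,s_3)$ tends to zero. The same argument gives the second constraint in (5).

Since $\psi''$ is Lipschitz, $\|H_k(w)-H_k(w')\|_{\rm op}\le C\|w-w'\|_2$. Hence
$$
\mathbb E\tilde\psi_ia_{ij}^2=[H_k(\tilde w^{(k)})^{-1}]_{jj}\le\sigma^2+C\sqrt\rho.
$$
By Bernstein's inequality, the oracle weights have objective value at most $\sigma^2+o(1)$ w.h.p. So w.h.p. each of the three kinds of weights satisfies its constraints, with objective value at most $\sigma^2+o(1)$.

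Put $v_k=\tilde w^{(k)}-w^{(k)}$. Lemma 2 gives $n^{-1}\sum_i(x_i^Tv_k)^4\le C\rho^2$ w.h.p. Let $\mathcal E$ be the intersection of these events. It depends only on the predictors.

*Noise.* Taylor's theorem gives
$$
Z_{\mathcal K}-\bar w=\frac1n\sum_ia_i\zeta_i-\sum_k\omega_k\Delta_kv_k+\frac1n\sum_ia_i\chi_i,\qquad |\chi_i|\le\frac M2(x_i^Tv_k)^2. \tag{S7}
$$
Set $\xi=1_{\mathcal E}\,n^{-1/2}\sum_ia_i\zeta_i$. On $\mathcal E$ and for $|u|\le C\sqrt L$, (5) gives $|ua_{ij}|/\sqrt n\le C(L^2/n)^{1/4}\to0$. By (S2), the conditional log moment generating function of $\xi_j$ at $u$ is at most
$$
\frac{u^2}{2n}\sum_ia_{ij}^2\{\tilde\psi_i+M|x_i^Tv_k|+o(1)\}\le\frac{u^2}2\{\sigma^2+o(1)\}.
$$
The last step uses (5) and the Cauchy–Schwarz inequality. Thus $\xi$ is a noise array.

*Remainder.* On $\mathcal E$, the remainder $r$ is the sum of the last two terms in (S7). Consider full weights, and let $u\in\mathbb B(s_1)$ with $1\le s_1\le m_*=\lfloor1/(2\nu^2)\rfloor$. By (5), $|n^{-1}\sum_i(u^Ta_i)\chi_i|\le C\rho$.

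Any vector $e$ lies in $(\|e\|_2+\|e\|_1/\sqrt m)\operatorname{conv}\mathbb B(m)$. To see this, sort its entries and split them into blocks of size $m$. Each block after the first has $\ell_2$-norm at most $m^{-1/2}$ times the $\ell_1$-norm of the preceding block. With $s_3=\lceil\rho/\mu^2\rceil$, it follows that every $e_k$ lies in $2\{\sqrt\rho\wedge(\rho/\mu)\}\operatorname{conv}\mathbb B(s_3)$. Constraint (6) with $s_2=0$ applies because $\mu^2s_3\to0$, and it gives
$$
\Big|\sum_k\omega_ku^T\Delta_ke_k\Big|\le C\Big(\sqrt\rho\wedge\frac\rho\mu\Big)(\nu\sqrt{s_1}+\sqrt\rho+\mu)\le C(\nu\sqrt{s_1\rho}+\rho).
$$
The same bound holds for the common part $v$, using $s_2=\lceil\rho/\nu^2\rceil$ and $s_3=0$. Hence
$$
\sup_{u\in\mathbb B(s_1)}u^Tr\le C(\rho+\nu\sqrt{s_1\rho})\qquad(1\le s_1\le m_*). \tag{S8}
$$
For oracle weights, Bernstein's inequality directly gives $\|\sum_k\omega_k\Delta_kv_k\|_\infty\le C\nu\sqrt\rho$ w.h.p. So (S8) holds without a bound on $\|v\|_1$.

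Suppose $r^\sharp\ne0$, and take $s_1=\|r^\sharp\|_0\wedge m_*$. The left side of (S8) is at least $c\nu\sqrt{s_1}$. Since $\rho\to0$, it absorbs the last term, so it is at most $C\rho$. As $\nu\sqrt{m_*}\asymp1$, this forces $s_1<m_*$. Therefore $\|r^\sharp\|_2\le C\rho$.

For relaxed weights, the retained constraints give $\|r\|_\infty\le C(\nu\|v\|_1+\mu\max_k\|e_k\|_1+\rho)\le C\rho$. ∎

#### Proof of Lemma 6

Chernoff's bound over a $(1/L)$-net of directions gives
$$
\mathbb P(|\xi_j|>z)\le p^{o(1)}e^{-z^2/(2\sigma^2)}\qquad(0\le z\le2\tau_1).
$$
Put $\varpi=p^{-\gamma^2/2}$. By Markov's inequality, w.h.p.
$$
\max_j|\xi_j|\le2\tau_1,\qquad \#\{j\in T:|\xi_j|>\gamma\tau_1\}\le\varpi|T|,
$$
$$
\#\{j:|\xi_j|>\tau_m+\epsilon\tau_1\}\le\varpi m\qquad(1\le m\le p).
$$
For the last statement, note that the count has mean at most $mp^{-\epsilon^2+o(1)}$. Bound it by $\varpi m/2$ when $m$ is $p$ or a power of two, and use monotonicity in $m$.

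Let $D=\{j:|r_j|>\gamma\tau_1\}$. Outside $T\cup D$, the inequality $|Y_j|>t_m$ implies $|\xi_j|>\tau_m+\epsilon\tau_1$. Thus $\hat\jmath\le|T|+|D|+\varpi\hat\jmath$, and so $\hat\jmath\le2(|T|+|D|)$. Define
$$
\mathcal B=D\cup\{j\in T:|\xi_j|>\gamma\tau_1\}\cup\{j:|\xi_j|>\hat t-2\epsilon\tau_1\}.
$$
Then $|\mathcal B\setminus D|\le\varpi(3|T|+2|D|+1)$. Because this count is an integer, it is $o(|T|+|D|)$. Every coordinate satisfies $|e_j|\le|r_j|+4\tau_1$. This is at most $C|r_j|$ on $D$ and at most $C\tau_1$ elsewhere. The set $J\cap(\mathcal B\setminus D)$ has at most $o(|T|)+(|J|\wedge|D|)$ elements, and $|r_j|>\gamma\tau_1$ on $D$. This proves (ii).

For (i), first let $j\notin\mathcal B\cup T$. Then $|Y_j|\le\hat t$ and $|\theta_j|\le\epsilon\tau_1\le\hat t$. So $\mathcal T(Y)_j=0$ and $e_j=-\theta_j=-\Pi(\theta_j)$, and all the claims hold.

Now let $j\in T\setminus\mathcal B$, and put $z=\xi_j+r_j$. Then $|z|\le2\gamma\tau_1\le\hat t$, so $\Pi(z)=z$. Both $\Pi$ and $\mathrm{Id}-\Pi$ are 1-Lipschitz. The first and third claims follow from
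$$
e_j=\Pi(z)-\Pi(\theta_j+z),\qquad \mathcal T(Y)_j=(\mathrm{Id}-\Pi)(\theta_j+z)-(\mathrm{Id}-\Pi)(z),
$$
$$
e_j+\Pi(\theta_j)=(\mathrm{Id}-\Pi)(\theta_j+z)-(\mathrm{Id}-\Pi)(\theta_j).
$$
Finally, $|\Pi(Y_j)|\le t_{\pi(j)}$. Indeed, $\hat t\le t_{\pi(j)}$ if $\pi(j)\le\hat\jmath$, and $|Y_j|\le t_{\pi(j)}$ otherwise. Both $|e_j|$ and $|\Pi(\theta_j)|$ are at most $|\Pi(Y_j)|+|z|$, so (S1) gives the second claim. ∎

#### Proof of Lemma 7

By Lemma 4 and the independence of the folds, Lemma 5 applies with $\rho=C(s\nu^2+\mu h)\le C\mu E$. Here and below, we set the noise array to zero on the event that the pilot bounds fail.

Let $w^\circ=n^{-1/2}\mathcal T(\sqrt nZ_{\mathcal K})$, and let $J$ be the set of retained coordinates. The hypotheses give $\bar s\gg s$, so $|J\cup S|\le2\bar s$. Apply Lemma 6 with $\theta=\sqrt n\bar w$ and $\gamma=\epsilon$. Since $\|\delta\|_1\le h$, we have $|T|\le s+Ch/\nu$. Hence $|T|\nu^q\le CE\nu^{q-1}\le Cs^{1-q}E^q$.

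Put $u_j=\Gamma\tau_{\pi(j)\wedge s}/\sqrt n$ on $S$, and $g'_j=|w_j^\circ-\bar w_j|$ on $(J\cup S)\cap\mathcal B$. Both vectors are zero elsewhere. The ranks are distinct, so $u$ has the stated property. For $j\notin S\cup\mathcal B$, Lemma 6(i) gives $|w_j^\circ|\le|\bar w_j|=|\delta_j|$. Together with its bound on $|e_j|$, this yields
$$
|w_j^\circ-\beta_j|\le u_j+|\delta_j|+g'_j\qquad(j\in J\cup S).
$$
By Lemma 6(ii) and Hölder's inequality,
$$
\|g'\|_q\le o(s^{1/q-1}E)+C\bar s^{1/q-1/2}\mu E\le\{o(1)+C\sqrt{c_1}\}s^{1/q-1}E.
$$
For relaxed weights, the second term is instead $C\bar s^{1/q}\mu E\le Cc_1s^{1/q-1}E$. Choose $c_1$ so that $\|g'\|_q\le\epsilon s^{1/q-1}E/2$.

The error of $\hat w$ is zero outside $J\cup S$. For $j\in S\setminus J$, truncation adds at most
$$
|w_j^\circ|\le\frac{\|w^\circ_{J\setminus S}\|_1}{\bar s-s}\le\frac{h+\|g'\|_1}{\bar s-s}=o(E/s).
$$
Adding these terms to $g'$ gives $g$. ∎

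#### Proof of Lemma 8

Apply Lemma 6 with $\theta_j=(\sqrt{n_k}w_j^{(k)})_{k=0}^K$. The hypotheses give $|T|\le Cs$, with $C$ independent of $\gamma$. Also $\mathcal R_q(\mathbf h)\ge s^{1/q}\lambda\asymp s^{1/q}\lambda_0$. We can therefore fix $\gamma$ so small that $2\gamma\tau_1|T|^{1/q}/\sqrt{n_0}\le\epsilon\mathcal R_q(\mathbf h)$.

The norm of $(\sqrt{n_k}r_{kj})_k$ is at most $\sqrt{K+1}$ times its largest absolute component. Use Lemma 6(ii), and (S3) at level $\gamma/\sqrt{K+1}$. The coordinates in $\mathcal B$ then contribute $o(s\lambda_0^q)$ to $\|\hat\beta-\beta\|_q^q$.

Write $\Pi(\theta_j)=m_j\theta_j$ with $m_j\in[0,1]$. For $j\notin\mathcal B$, Lemma 6(i) gives
$$
|\hat\beta_j-\beta_j|\le m_j|\beta_j|+2\gamma\tau_1n_0^{-1/2}1\{j\in T\}.
$$
List the vectors $\Gamma^{-1}m_j(\beta_j,w_j^{(1)},\dots,w_j^{(K)})$, $j\in S\setminus\mathcal B$, in increasing order of $\pi(j)$, and pad the list with zeros to length $s$. They satisfy the quadratic constraints in (9) by Lemma 6(i). They satisfy the $\ell_1$-constraints because $m_j\le1$. Hence the vector $(m_j\beta_j)_{j\notin\mathcal B}$ has $\ell_q$-norm at most $\Gamma\mathcal R_q(\mathbf h)$. Adding the three contributions proves the lemma. ∎

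### S.1.3 Proof of theorems

#### Proof of Theorem 1

**The sources are not used.** Suppose $n_{\mathcal A}<\epsilon n_0$ or $h>s\lambda_0$. In both cases, Assumption 4(ii) gives $n_0\gg sL$. Apply Lemma 7 to $\mathcal K=\{0\}$ with radius zero. With Lemma 1, this gives
$$
\|\hat\beta-\beta\|_q\le(\Gamma+\epsilon+o(1))s^{1/q}\lambda_0.
$$
In both cases, Lemma 1 also gives $s^{1/q}\lambda_0\le(1+3\epsilon)\mathcal R_q$. This proves (7).

From now on, $h\le s\lambda_0$ and $n_{\mathcal A}\ge\epsilon n_0$. The symbols $\nu$ and $\mu$ refer to $\mathcal K=\mathcal A$, so $\nu\asymp\lambda$. We have $s\mu^2\to0$ and $h^2\le s\lambda_0h=o(s)$. Hence $\mu h\to0$, and Lemma 7 applies with $E\asymp s\lambda+h$.

**Target step.** Condition on source data for which Lemma 7 holds. We show that $Z_0=\beta+n_0^{-1/2}\xi_0+r_0$, where $\xi_0$ is conditionally a noise array and, w.h.p. at each fixed level,
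$$
\|r_0^\sharp\|_q^q=o(\mathcal R_q^q). \tag{S9}
$$

In cases (a) and (b), use Lemma 4(ii) with $v=0$ and $f_0=\hat w-\beta$, so that $\|f_0\|_1\le CE$. Lemma 5 then applies with $\rho_0=C\lambda_0(s\lambda+h)\to0$.

In case (c), write $\hat w-\beta=v+f_0$ with $|v_j|\le u_j+g_j$ and $|f_{0j}|\le|\delta_j|$. Then $\|v\|_2^2\le CE^2/s\le C(s\lambda^2+h\lambda_0)$. Lemmas 4(ii) and 5 apply with $\rho_0=C(s\lambda^2+h\lambda_0)\to0$.

In every case, (S3) gives $\|r_0^\sharp\|_q^q\le C\rho_0^2\lambda_0^{q-2}$. By Lemma 1, the part involving $h$ satisfies
$$
h^2\lambda_0^q\le(h\lambda_0\vee\lambda_0^2)\,h(h\wedge\lambda_0)^{q-1}=o(\mathcal R_q^q).
$$
The other part is handled as follows.

- In case (a), it is $s^2\lambda^2\lambda_0^q\le(s\lambda_0^2)s\lambda^q=o(\mathcal R_q^q)$.
- In case (b), it is dominated by the part involving $h$ when $h\ge s\lambda$. When $h<s\lambda$, we have $\rho_0=o(\lambda_0)$, which forces $r_0^\sharp=0$.
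- In case (c), it is $s^2\lambda^4\lambda_0^{q-2}\le(s\lambda^2)s\lambda^q=o(\mathcal R_q^q)$.

This proves (S9).

**Combining step when $n_{\mathcal A}\le\epsilon^{-4}n_0$.** Here $\lambda\asymp\lambda_0$, $E\asymp s\lambda_0$ and $\mathcal R_2^2\asymp s\lambda_0^2$. By Lemma 5, the source remainder satisfies
$$
\|r_{\mathcal A}^\sharp\|_2^2\le C\mu^2E^2=o(s\lambda_0^2). \tag{S10}
$$
Conditioning on the source data shows that the pairs $(\xi_{0j},\xi_{\mathcal Aj})$ form a noise array. Apply Lemma 8 with one source, having coefficient $\bar w$, size $n_{\mathcal A}$ and radius $h$. Its remainder condition holds by (S9) and (S10), and (7) follows.

**Combining step when $n_{\mathcal A}>\epsilon^{-4}n_0$.** Conditionally on the source data, apply Lemma 6 with $\theta=\sqrt{n_0}(\beta-\hat w)$ and $\gamma=\epsilon$. Since $E\le2s\lambda+h$, Lemmas 1 and 7 give $\|g\|_q\le3\epsilon\mathcal R_q$. They also give
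$$
|T|\lambda_0^q\le C\sum_j(|\hat w_j-\beta_j|\wedge\lambda_0)^q\le C\{\|u\|_q^q+\|g\|_q^q+h(h\wedge\lambda_0)^{q-1}\}\le C\mathcal R_q^q.
$$
By Lemma 6(ii) and (S9), the error on $\mathcal B$ has $\ell_q$-norm $o(\mathcal R_q)$.

For $i\le s$, put $\overline\lambda_i=\tau_i/\sqrt{n_0}$ and $\underline\lambda_i=\tau_i/\sqrt{n_{\mathcal A}}\le\epsilon^2\overline\lambda_i$. For $j\notin\mathcal B$, Lemma 6(i) gives
$$
|\hat\beta_j-\beta_j|\le g_j+\Gamma z_j,\qquad z_j=(u_j/\Gamma+|\delta_j|)\wedge\overline\lambda_{\pi(j)\wedge s}.
$$
It remains to bound $\|z\|_q$. Define recursively, for $i\le s$,
$$
d_i=(\overline\lambda_i-\underline\lambda_i)\wedge(h-d_1-\dots-d_{i-1}),\qquad b_i=\underline\lambda_i+d_i.
$$
For $m\le s$, the sum of the $m$ largest entries of $z$ is at most
$$
\Big(\sum_{i\le m}\overline\lambda_i\Big)\wedge\Big(h+\sum_{i\le m}\underline\lambda_i\Big)=\sum_{i\le m}b_i.
$$
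The sum of all its entries is at most $h+\sum_{i\le s}\underline\lambda_i$. Because $h\le\sum_{i\le s}\overline\lambda_i$, this is at most $(1+\epsilon^2)\sum_{i\le s}b_i$. Weak majorization gives $\|z\|_q\le(1+\epsilon^2)\|b\|_q$.

We now build a feasible point of (4). If $d_i>\epsilon\overline\lambda_i$, take the pair $(d_i,0)$. Otherwise, take $(b_i,\underline\lambda_i)/(1+\epsilon)$, which lies in the $i$-th ellipse because
$$
n_0b_i^2+n_{\mathcal A}\underline\lambda_i^2\le(1+4\epsilon^2)\tau_i^2\le(1+\epsilon)^2\tau_i^2.
$$
In both cases, the first component is at least $b_i/(1+\epsilon)$, and the two components differ by at most $d_i$. Hence $\|b\|_q\le(1+\epsilon)\mathcal R_q$. Altogether,
$$
\|\hat\beta-\beta\|_q\le\{\Gamma(1+\epsilon)(1+\epsilon^2)+3\epsilon+o(1)\}\mathcal R_q.\qquad∎
$$

#### Proof of Theorem 2

We prove the bound for general radii $\mathbf h$, which also covers Theorem 4. The prior places one spike in each of several disjoint blocks, as in the single-sample argument of Su and Candès (2016). Here the blocks have unequal sizes, and all data sets share the spike locations. We may assume $\epsilon\le1/10$.

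Let $(b,w_1,\dots,w_K)$ attain (9), with $0\le w_{kj}\le b_j$, and put $w_0=b$. In every data set, let the predictors have independent entries uniform on $\{\pm\varsigma\}$, where $\varsigma^2=(1+\epsilon)/\{\sigma^2\psi''(0)\}$. Choose disjoint blocks $\mathcal I_1,\dots,\mathcal I_s\subset\{1,\dots,p\}$ of sizes $p_j=\lfloor p/(2jL)\rfloor$. Draw $l_j$ uniformly from $\mathcal I_j$, independently over $j$. Let $w^{(k)}$ have entry $(1-\epsilon)w_{kj}$ at $l_j$, and zeros elsewhere.

These vectors are $s$-sparse and satisfy the contrast constraints. Their $\ell_2$-norms are at most $\mathcal R_2(\mathbf h)\to0$. Hence $H_k(w^{(k)})=(1+\epsilon)\sigma^{-2}I_p+o(1)$ in operator norm, which gives Assumption 3. Assumption 2 follows from (8) and the bound $\mathbb Ee^{(u^Tx)^2/\kappa_u^2}\le(1-2\varsigma^2/\kappa_u^2)^{-1/2}$. If $I\ne\mathbb R$, Assumption 1 holds because $|x^Tw^{(k)}|\le\varsigma\mathcal R_1(\mathbf h)\to0$. So the prior is supported on the parameter space.

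Fix $j$, and condition on the other locations. Let $\mathbb Q_l$ be the law of the data when $l_j=l$. Let $\mathbb Q_\emptyset$ be the law with the $j$-th spike removed from every data set. Put $z_i=(1-\epsilon)w_{kj}x_{il}$. Under $\mathbb Q_l$,
$$
\log\frac{d\mathbb Q_l}{d\mathbb Q_\emptyset}=\sum_i\zeta_iz_i+\sum_iB_i(-z_i),\qquad \frac{\psi''(0)}2\sum_iz_i^2\le(1-\epsilon)\log(p/j).
$$
The first sum is centered and has variance $O(L)$. For the second, (S2) gives
$$
B_i(-z_i)\le\frac{z_i^2}{2}\{\psi''(0)+M|\eta_i|+M|z_i|\}.
$$
Here $z_i^2$ is deterministic, and $\mathbb E|\eta_i|\vee|z_i|\le\varsigma\mathcal R_2(\mathbf h)\to0$. Also $\log(p/j)\ge c_0L$. Chebyshev's and Markov's inequalities therefore give
$$
\mathbb Q_l\big\{d\mathbb Q_l/d\mathbb Q_\emptyset>(p/j)^{1-\epsilon/2}\big\}=o(1),
$$
uniformly in $j$, $l$ and the other locations.

Given an estimator $\hat\beta$, let $\Lambda_j=\{l\in\mathcal I_j:|\hat\beta_l|>\epsilon b_j\}$. Let $F_j$ be the event that $l_j\in\Lambda_j$ and $|\Lambda_j|\le1+\epsilon^{-2}$. Changing measure to $\mathbb Q_\emptyset$ and averaging over $l$ gives
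$$
\mathbb P(F_j)\le o(1)+(p/j)^{1-\epsilon/2}(1+\epsilon^{-2})/p_j=o(1),
$$
uniformly in $j$.

Outside $F_j$, either $|\hat\beta_{l_j}|\le\epsilon b_j$, or more than $\epsilon^{-2}$ zero coordinates in the block have error above $\epsilon b_j$. In both cases, the block contributes at least $(1-2\epsilon)^qb_j^q$ to $\|\hat\beta-\beta\|_q^q$. By Markov's inequality, $\sum_jb_j^q1_{F_j}/\|b\|_q^q\to0$ in probability. So $\|\hat\beta-\beta\|_q\ge(1-3\epsilon)\mathcal R_q(\mathbf h)$ with probability tending to one under the prior, uniformly over estimators. Since $\epsilon$ is arbitrary, the theorem follows. ∎

#### Proof of Theorem 3

In case (i), Assumption 4(iii)(c) holds. Lemmas 5 and 7 cover oracle weights, so the proof of Theorem 1 applies unchanged.

In case (ii), the collection used in the transferring step satisfies $s\mu\to0$, so Lemma 7 holds. If the sources are used, then $s\lambda+h\to0$, and Lemma 5 gives
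$$
\|r_0\|_\infty\le C\lambda_0(s\lambda+h)=o(\lambda_0).
$$
Thus $r_0^\sharp=0$, which gives (S9). If also $n_{\mathcal A}\le\epsilon^{-4}n_0$, then $\|r_{\mathcal A}\|_\infty\le C\mu s\lambda_0=o(\lambda_0)$. Thus $r_{\mathcal A}^\sharp=0$, which gives (S10). The proof of Theorem 1 uses no other bound on the remainders. ∎

#### Proof of Theorem 4

Apply Lemma 4 to each collection $\{k\}$, using the sparse approximation of $w^{(k)}$. Lemma 5 then holds with $\rho=Cs\lambda_0^2\to0$. For full or oracle weights,
$$
\|r_k^\sharp\|_2^2\le Cs^2\lambda_0^4=o(s\lambda_0^2).
$$
For relaxed weights with $n_0\gg s^2L$, we have $\|r_k\|_\infty=o(\lambda_0)$, so $r_k^\sharp=0$.

The noise arrays of different data sets are independent, so stacking them gives a noise array. Weak sparsity gives $\sum_j(|w_j^{(k)}|\wedge\lambda_0)\le2C's\lambda_0$. Lemma 8 now proves the upper bound. The lower bound was proved with Theorem 2. ∎

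### S.1.4 Proof of Proposition 1

If $h\ge s\lambda_0$, the claim follows from Lemma 1 and $b_j\le\tau_j/\sqrt{n_0}$. Now let $x=h/(s\lambda_0)\le1$, and define
$$
G(x)=\alpha x+\sqrt{(1-\alpha)(1-\alpha x^2)}.
$$
Write $\sqrt\alpha=\sin\varphi$ and $\sqrt\alpha\,x=\sin\theta$, with $0\le\theta\le\varphi<\pi/2$. Then $G(x)=\cos(\varphi-\theta)$, so $G$ is increasing on $[0,1]$. With $d=b-w$, we have the identity
$$
n_0b^2+n_{\mathcal A}w^2=N(b-\alpha d)^2+N\alpha(1-\alpha)d^2. \tag{S11}
$$
So the largest $b$ with $n_0b^2+n_{\mathcal A}w^2\le\tau_s^2$ and $d=x\lambda_0$ is $\lambda_0G(x)$.

**The $\ell_1$-error.** Taking every $d_j=h/s$ gives $\mathcal R_1\ge s\lambda_0G(x)$, which is the stated expression. Conversely, take a feasible point with $0\le w_j\le b_j$, and put $h'=\sum_jd_j\le h$. By (S11), the Cauchy–Schwarz inequality and Lemma 1,
$$
\sum_jb_j\le\alpha h'+\Big\{\frac sN\sum_j\tau_j^2-\alpha(1-\alpha)h'^2\Big\}^{1/2}\le s\lambda_0G\Big(\frac{h'}{s\lambda_0}\Big)+o(s\lambda).
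$$
The claim follows since $G$ is increasing.

**A concave envelope.** Let $F=G^2$, so that
$$
F(x)=1-\alpha+\alpha(2\alpha-1)x^2+2\alpha\sqrt{1-\alpha}\;x\sqrt{1-\alpha x^2}.
$$
The power series of $x\sqrt{1-\alpha x^2}$ has only odd powers, with negative coefficients after the first. Hence $F''$ is decreasing, and $F''(0)=2\alpha(2\alpha-1)$. In particular, $F$ is concave if $\alpha\le1/2$.

If $\alpha>1/2$, consider the chord slope
$$
\{F(x)-F(0)\}/x=\sin\varphi\,\sin(2\varphi-\theta).
$$
Its maximum is $\sqrt\alpha$, attained at $x_*=(2\alpha-1)/\sqrt\alpha\in(0,1)$. This chord lies above $F$ and is tangent at $x_*$, so $F$ is concave on $[x_*,1]$. In both cases, the least concave majorant $\bar F$ equals $1-\alpha+\sqrt\alpha\,x$ for $x\le(2\alpha-1)/\sqrt\alpha$, and equals $F(x)$ otherwise.

**The $\ell_2$-error.** Here $s\ge t\to\infty$. By passing to subsequences, we may assume that $\alpha$ and $x$ converge.

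First suppose $(\alpha,x)$ does not tend to $(1,0)$. Then $\mathcal R_2^2\asymp s\lambda_0^2$ by Lemma 1. The coordinates $j\le s/L$ contribute $o(s\lambda_0^2)$, and $\tau_j\sim\tau_s$ for the others. Hence
$$
\mathcal R_2^2\sim\lambda_0^2\max\Big\{\sum_{j\le s}F(x_j):\ x_j\in[0,1],\ \sum_jx_j\le sx\Big\}.
$$
By Jensen's inequality, the maximum is at most $s\bar F(x)$. It is at least $s\bar F(x)-1$. To see this, take all $x_j=x$ in the second regime. In the first regime, take $\lfloor sx/x_*\rfloor$ of them equal to $x_*$ and the others zero. Finally,
$$
h(\tau_t-\tau_s)/\sqrt{n_0}\le Cs\lambda_0^2\,x\log(1/x)/L=o(s\lambda_0^2).
$$
So $s\lambda_0^2\bar F(x)$ is asymptotic to the stated formula.

Now suppose $\alpha\to1$ and $x\to0$, so that the first regime applies and $\lambda\ll\lambda_0$. Put $A=\tau_t/\sqrt{n_0}\asymp\lambda_0$. By (S4),
$$
\sum_jw_j^2\le(1+o(1))s\lambda^2,\qquad \sum_jw_jd_j\le Ch\lambda=o(hA).
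$$
Splitting the sum at $j=t/L$ gives
$$
\sum_jd_j^2\le Ct\lambda_0^2/L+(1+o(1))hA=(1+o(1))hA.
$$
Thus $\mathcal R_2^2\le(1+o(1))(s\lambda^2+hA)$.

For the reverse inequality, let $m=\lfloor h/A\rfloor\le t$. Use the pair $(A,0)$ in the first $m$ coordinates and $(\lambda,\lambda)$ in the others. This point is feasible. Since $m\to\infty$ and $m=o(s)$, it has $\|b\|_2^2\sim s\lambda^2+hA$. ∎
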